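# HOW MUCH CHEAPER IS LOCAL VALIDATION ON A FINITE TASK POOL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many small evaluations are needed to validate a composition of $k$ text updates on a benchmark of $M$ tasks? We assume that pool accuracy has interaction degree at most a fixed $r<k$, and allow queries to subsets of at most $r$ updates. With unlimited fresh tasks, the known cost factor is $k^{2r}$. For $M\ge2$, a gap $\epsilon$ below an absolute constant and error $\delta\le1/4$, we prove that deciding the sign of the pool gain takes

$$\Theta_r\Big(k^r\min\Big\{M,\ \min\{k^r,\ \sqrt M+M/k\}\,\epsilon^{-2}\log(1/\delta)\Big\}\Big)$$

expected queries. At fixed $\epsilon$ and $\delta$, the population rate therefore persists exactly when $M=\Omega(k^{r+1})$. Smaller pools allow savings of up to a factor of order $k$ over both the population estimator and a census. For nonadaptive queries, $\sqrt M+M/k$ is replaced by $M^{r/(r+1)}$, up to a logarithmic factor. Adaptivity thus gives polynomial savings for every $r\ge2$, although it gives none in the population model. At fixed confidence, and when size-$r$ queries are the most expensive local queries, we also determine the cost with full execution available.

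## 1 INTRODUCTION

A team has written $k$ edits to a prompt and scores its candidates on one benchmark. It wants to know whether applying all the edits raises the benchmark score. It can afford to run only small groups of edits, and it is willing to assume that the score contains no interactions among more than $r$ of them. How many executions does it need?

Anonymous (2027) answers this question for a population that supplies unlimited independent tasks. For fixed $r$, the cost is $\Theta(k^{2r}\epsilon^{-2}\log(1/\delta))$, and neither adaptive choices nor task reuse improve its order. For $r=1$, the factor drops from $k^2$ to $k$ if gains add on every task. That paper also studies finite pools, but only through an audit that uses no structural assumption.

We study the structural assumption on a finite pool. Two methods are immediate. The population estimator still applies, and a *census* of all local candidates costs $O(k^rM)$. We show that both can be far from optimal, and we determine the optimal order.

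**How pool size sets the cost.** At fixed accuracy and confidence, the cost is $k^r\sqrt M$ up to $M=k^2$. It is then $k^{r-1}M$ up to $M=k^{r+1}$, and $k^{2r}$ afterwards (Theorem 1). For additive pool scores this is $k\min\{k,\sqrt M\}$, which passes through every exponent between the two factors $k$ and $k^2$ above. The upper and lower bounds match without logarithmic loss.

**Why adaptive queries matter.** A bounded score can contain many sizeable interactions only if they share updates. An adaptive algorithm can exploit this after finding one of them. With $r=2$ and $M=k^2$, the two immediate methods cost $k^4$. The best nonadaptive method costs $k^{10/3}$ up to a logarithmic factor, and the best adaptive method costs $k^3$ (Theorem 3).

**When full execution is preferable.** At fixed confidence, mixing local and full queries cannot improve on the order of the cheaper pure route. This assumes that no local query costs more than a size-$r$ query. The price ratio at which the routes tie depends on $M$ (Theorem 4).

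**Related work.** The query model and the independent-entry information argument come from Anonymous (2027). Our coefficient bounds are the classical inequalities of Littlewood (1930) and Bohnenblust & Hille (1931). Eskenazis & Ivanisvili (2022) brought the latter to low-degree learning. Van Doornmalen et al. (2026) use it to obtain the rate $k^{r+1}$ for uniform learning with unrestricted queries and independent noise. Their lower bound, like ours, uses bounded random polynomials in the style of Kahane (1985).

The closest algorithmic precedent is Heinrich (2024), who proves polynomial adaptivity gaps for computing the mean of a matrix in a mixed norm. His algorithm estimates row norms before allocating samples, and his nonadaptive lower bound hides one row. Entries in that model are observed exactly. Here, each entry is itself a mean over $M$ tasks.

Our sequential filter is a special case of the reverse-martingale construction of Łatuszyński et al. (2011), which builds on Nacu & Peres (2005). We combine it with inverse-probability weighting (Horvitz & Thompson, 1952), in the spirit of adaptive cluster sampling (Thompson, 1990). Lee & Valiant (2021) analyze adaptive sampling from many coins one coin at a time, as we do for columns.

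## 2 A FIXED POOL AND ITS OBSERVABLE EVIDENCE

Fix integers $1\le r<k$ and $M\ge2$. For $S\subseteq[k]$ and $t\in[M]$, let $C_S(t)\in\{0,1\}$ be the outcome on task $t$ of the candidate containing the updates in $S$. We call $C_S$ the *column* of $S$. Pool accuracy and the target gain are

$$F(S)=\frac1M\sum_{t=1}^M C_S(t),\qquad \mu=F([k])-F(\varnothing).$$

We assume throughout that

$$F(S)=\sum_{A\subseteq S,\ |A|\le r}\theta_A\qquad(S\subseteq[k]).\tag{1}$$

This is the mean-interaction model of Anonymous (2027) with the uniform distribution on the pool. It is an assumption about column sums only.

**Queries and cost.** A *local query* reveals one entry $C_S(t)$ with $1\le|S|\le r$. The parent column $C_\varnothing$ is free. An algorithm must return the sign of $\mu$ with error at most $\delta$ on every table satisfying (1) and $|\mu|\ge\epsilon$. Its cost is its worst-case expected number of queries on those tables.

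Let $Q_{\rm ad}$ be the minimax cost with adaptive queries and random stopping. Let $Q_{\rm na}$ be the minimax cost when the possibly random list of queries is chosen before any outcome is seen. Write

$$T=\epsilon^{-2}\log(1/\delta),\qquad h=\min\{k^r,\ \sqrt M+M/k\},\qquad h_{\rm na}=\min\{k^r,\ M^{r/(r+1)}\}.$$

All theorems assume $0<\epsilon\le\epsilon_0:=1/3200$ and $0<\delta\le1/4$. We have not optimized $\epsilon_0$. Implicit constants depend only on $r$ unless stated otherwise.

Table 1: Orders of local query cost at fixed $r,\epsilon,\delta$. The nonadaptive upper bound has an extra factor $(\log 2k)^{1/(r+1)}$ in the first two rows.

| Pool size | Better of census and population estimator | Nonadaptive optimum | Adaptive optimum |
|---|---|---|---|
| $2\le M\le k^2$ | $k^r\min\{M,k^r\}$ | $k^rM^{r/(r+1)}$ | $k^r\sqrt M$ |
| $k^2\le M\le k^{r+1}$ | $k^r\min\{M,k^r\}$ | $k^rM^{r/(r+1)}$ | $k^{r-1}M$ |
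| $M\ge k^{r+1}$ | $k^{2r}$ | $k^{2r}$ | $k^{2r}$ |

## 3 POOL SIZE INTERPOLATES BETWEEN $k^r$ AND $k^{2r}$

**Theorem 1 (Finite-pool query complexity).** *Under (1), for all parameters in the ranges of Section 2,*

$$Q_{\rm ad}=\Theta\big(k^r\min\{M,\ hT\}\big).$$

The upper bound comes from the following estimator. It needs no promise on $\mu$.

**Proposition 2 (Constant variance from a fraction of the census).** *Under (1), there is an unbiased estimator of $\mu$ with variance $O(1)$ that makes $O(k^r(\sqrt M+M/k))$ local queries in expectation.*

**Attaining the cost factor.** The gain is the sum of the nonconstant coefficients in (1). A census determines any one coefficient in $O(M)$ queries. A sequential filter decides which coefficients receive a census. It selects $\theta_A$ with probability $\Omega(|\theta_A|)$, at expected cost $O(\sqrt M+M|\theta_A|)$. After the census the selection probability can be computed exactly, so dividing by it gives an unbiased estimate. When $r=1$, the bound $\sum_i|\theta_{\{i\}}|=O(1)$ finishes the argument.

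For higher degrees, the sum of absolute coefficients can grow with $k$. We therefore group the coefficients into *rows*, one for each update and degree. Boundedness of $F$ controls both the absolute row sums and the Euclidean row norms. A second application of the filter, fed by the first, decides which rows receive a census. Appendix A gives the proof.

**A hard family on a finite pool.** Most size-$r$ columns contain exactly $M/2$ successes. About $N$ randomly placed *active* columns instead contain independent bits with bias $\pm2\epsilon/N$. Equation (1) then dictates the sums of all larger columns, and these sums must lie in $[0,M]$.

Each active column fluctuates by about $\sqrt M$. The triangle inequality accommodates about $\sqrt M$ active columns. Cancellation, with a union bound over $2^k$ subsets, accommodates about $M/k$. These are the two terms in $h$. We prove that no adaptive algorithm can direct more than a constant multiple of their proportional share of queries to the active columns. Appendix B turns this into the lower bound.

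## 4 ADAPTIVITY CHANGES THE QUERY COST

**Theorem 3 (Nonadaptive query complexity).** *Under the assumptions of Theorem 1,*

$$\Omega\big(k^r\min\{M,\ h_{\rm na}T\}\big)\ \le\ Q_{\rm na}\ \le\ O\big(k^r\min\{M,\ h_{\rm na}T(\log 2k)^{1/(r+1)}\}\big).$$

At $M=k^2$ and fixed $\epsilon,\delta$, this gives

$$Q_{\rm na}/Q_{\rm ad}=\Omega\big(k^{(r-1)/(r+1)}\big).$$

**Where the separation comes from.** Choose a hidden set of about $M^{1/(r+1)}$ updates and activate all its $r$-subsets. There are about $M^{r/(r+1)}$ active columns, which can be many more than random placement allows. A fixed query list cannot exploit the fact that they share updates (Appendix B.5). The upper bound thresholds coefficient estimates at several sample sizes and uses the Bohnenblust–Hille inequality (Appendix A.6).

## 5 WHEN IS LOCAL VALIDATION CHEAPER ON A POOL?

Now also allow *full queries*, which reveal an entry $C_{[k]}(t)$ at price $c_F>0$. A size-$j$ local query has price $c_j$, where $0<c_j\le c_r$.

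**Theorem 4 (Local and full queries on a finite pool).** *Under the assumptions of Theorem 1 and for fixed $\delta$, the minimax expected charge over adaptive algorithms is*

$$\Theta_{r,\delta}\Big(\min\big\{c_rk^r\min\{M,h\epsilon^{-2}\},\ \ c_F\min\{M,\epsilon^{-2}\}\big\}\Big).$$

**What execution savings must overcome.** If $\epsilon^{-2}\le M/h$, the routes tie when $c_F/c_r$ has order $k^rh$. If $\epsilon^{-2}\ge M$, both routes have the order of a census, and they tie at $k^r$. The corresponding population threshold is $k^{2r}$.

## 6 DISCUSSION AND CONCLUSION

At fixed accuracy and confidence, the population lower bound for local validation needs a pool of order $k^{r+1}$ tasks. Below that size, boundedness of the score limits the number of interactions that are both large enough to matter and expensive to measure. Theorem 1 gives the exact order of the resulting savings. It also gives a floor: no pool with at least two tasks brings the worst-case cost below order $k^r$.

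**Limitations and future work.** Identity (1) must hold exactly on the pool. A pool sampled from a degree-$r$ population will generally satisfy it only approximately, and our theorems do not cover that case. We count executions only. Computing the selection probabilities directly can take exponential time, and we report no experiments. The logarithmic gap in Theorem 3 and the dependence on $\delta$ in Theorem 4 remain open. The upper bounds also hold for scores in $[0,1]$, with the same proofs.

## REFERENCES

Anonymous. When is local validation cheaper for a text-update composition? Submission to ICLR, 2027.

H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Annals of Mathematics*, 32:600–622, 1931.

A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. In *STOC*, 2022. arXiv:2109.10162.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

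S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

J.-P. Kahane. *Some Random Series of Functions*. Cambridge University Press, second edition, 1985.

K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38:441–452, 2011.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021. arXiv:1904.09228.

J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1:164–174, 1930.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115, 2005.

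R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. K. Thompson. Adaptive cluster sampling. *Journal of the American Statistical Association*, 85:1050–1059, 1990.

J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

## A COMPLETE UPPER-BOUND ARGUMENTS

In this appendix we divide all outcomes by $2^r$, which affects only constants. For $1\le|A|\le r$, put

$$\Delta_A(t)=\sum_{S\subseteq A}(-1)^{|A\setminus S|}C_S(t)\in[-1,1].$$

One value of $\Delta_A$ costs at most $2^r$ queries. By Möbius inversion, its pool mean is $\theta_A$, and $\mu=\sum_{1\le|A|\le r}\theta_A$. Set

$$\lambda=\max\{M^{-1/2},\ 1/k\},\qquad\text{so that}\qquad M\lambda=\Theta(\sqrt M+M/k).$$

Every call to a sampling procedure uses fresh randomness. Tasks are sampled with replacement.

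### A.1 Coefficient bounds from bounded accuracy

Fix a degree $1\le a\le r$. Row $i$ consists of the sets $A\ni i$ with $|A|=a$. Summing over this row, define

$$L_i=\sum_A\theta_A,\qquad v_i=\Big(\sum_A\theta_A^2\Big)^{1/2},\qquad u_i=\sum_A|\theta_A|.$$

**Lemma 5.** *There is $B=B(r)\ge1$ such that*

$$\sum_i|L_i|\le B,\qquad \sum_iv_i\le B,\qquad \sum_{|A|=a}|\theta_A|^{2a/(a+1)}\le B.$$

*If $a\ge2$, then also $u_i\le Bk^{a-2}$ for every $i$.*

*Proof.* The multilinear extension of $F$ is bounded by one on $[0,1]^k$. For $y^1,\dots,y^a\in[0,1]^k$, the function $F(s_1y^1+\dots+s_ay^a)$ is a polynomial in $s$ of degree at most $r$. It is bounded by one on $[0,1/a]^a$, so its coefficients are $O(1)$ by equivalence of norms. Its coefficient of $s_1\cdots s_a$ is

$$\Phi(y^1,\dots,y^a)=\sum_{i_1,\dots,i_a\ \text{distinct}}\theta_{\{i_1,\dots,i_a\}}\,y^1_{i_1}\cdots y^a_{i_a}.$$

Splitting vectors into positive and negative parts gives $|\Phi|\le B_0(r)$ on $([-1,1]^k)^a$. Optimizing over $y^1$ then gives

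$$\sum_i|\Phi(e_i,y^2,\dots,y^a)|\le B_0.\tag{2}$$

Taking $y^2,\dots,y^a$ to be all-ones vectors makes the $i$th term $(a-1)!\,|L_i|$. This proves the first bound.

Next take their coordinates to be independent random signs. Then $Z_i=\Phi(e_i,y^2,\dots,y^a)$ has degree at most $a-1$, and $\mathbb EZ_i^2=(a-1)!\,v_i^2$. Bonami's inequality states that $\|Z\|_4\le3^{d/2}\|Z\|_2$ for a degree-$d$ polynomial in independent signs (O'Donnell, 2014, Chapter 9). With Hölder's inequality it gives $\|Z\|_2\le3^d\|Z\|_1$. Taking expectations in (2) proves the second bound.

The Bohnenblust–Hille inequality states that the $\ell_{2a/(a+1)}$ norm of the coefficients of an $a$-linear form is at most $O_a(1)$ times its supremum on $([-1,1]^k)^a$. Applying it to $\Phi$ gives the third bound.

Finally, apply (2) with $y^2=e_i$, and sum over the $k^{a-2}$ choices of coordinate vectors $y^3,\dots,y^a$. This bounds $u_i$. □

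### A.2 A sequential filter

The following is the construction of Łatuszyński et al. (2011, Algorithm 4), with lower envelope zero and the absolute sample mean as upper envelope.

**Lemma 6.** *Let $\xi_1,\xi_2,\dots\in[-1,1]$ be i.i.d., with mean $\nu$ and variance at most $w^2$. Let $\ell\ge1$ be a power of two. There is a sequential rule, not depending on their law, that passes with probability in*

$$\big[\,|\nu|,\ |\nu|+w/\sqrt\ell\,\big]$$

*and reads at most $1+\ell|\nu|+3w\sqrt\ell$ values in expectation.*

*Proof.* Write $\bar\xi_s$ for the mean of the first $s$ values. Survive stage $1$ with probability $|\xi_1|$. After surviving stage $s<\ell$, read $s$ more values. Let $R$ be the average, over all $s$-element subsets of the $2s$ positions, of the absolute subset mean. The triangle inequality gives $|\bar\xi_{2s}|\le R$. Survive stage $2s$ with probability $|\bar\xi_{2s}|/R$, taking $0/0=0$. Pass upon surviving stage $\ell$.

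We claim that, given the multiset of the first $s$ values, the probability of surviving through stage $s$ is $|\bar\xi_s|$. This holds for $s=1$. Given the multiset of $2s$ values, the first $s$ form a uniformly random subsample. By induction and independence of later values, the probability of surviving through stage $s$ is therefore $R$. Multiplying by $|\bar\xi_{2s}|/R$ proves the claim.

Stage $s$ is thus survived with probability $\mathbb E|\bar\xi_s|\in[|\nu|,|\nu|+w/\sqrt s]$. The expected number of values read is at most

$$1+\sum_{s=1,2,4,\dots,\ell/2}s\big(|\nu|+w/\sqrt s\big)\le1+\ell|\nu|+3w\sqrt\ell.\qquad\square$$

### A.3 Estimating one coefficient

**Lemma 7.** *For each $1\le|A|\le r$, one can sample $\xi_A\in[-1,1]$ with*

$$\mathbb E\xi_A=\theta_A,\qquad \mathbb E\xi_A^2\le\min\{|\theta_A|,\ \theta_A^2/\lambda\},$$

*using $O(M(\lambda+|\theta_A|))$ expected queries. The procedure depends on the table only through $\Delta_A$.*

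*Proof.* Run Lemma 6 on $\Delta_A(t)$ for uniform tasks $t$, with $M\le\ell<2M$. Independently toss a coin of probability $\lambda$. If the filter passes or the coin succeeds, evaluate $\Delta_A$ on all tasks. The probability $\pi$ of this census satisfies

$$\max\{\lambda,|\theta_A|\}\le\pi\le2\lambda+|\theta_A|.$$

The census determines both $\theta_A$ and $\pi$. Return $\theta_A/\pi$ after a census, and zero otherwise. The mean is $\theta_A$ and the second moment is $\theta_A^2/\pi$. The expected cost is $O(\sqrt M+M|\theta_A|+M\pi)$, as required. □

### A.4 Estimating one row

**Lemma 8.** *Let $2\le a\le r$ and $n=\binom{k-1}{a-1}$. For each $i$, one can sample $W_i$ with*

$$\mathbb EW_i=L_i,\qquad \mathbb EW_i^2=O(|L_i|),$$

*using $O(nM(\lambda+|L_i|+v_i))$ expected queries.*

*Proof.* Drop the subscript $i$. A *draw* selects a uniform set $A$ in the row and returns $\xi=\xi_A$. Thus

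$$|\xi|\le1,\qquad \mathbb E\xi=L/n,\qquad \sigma^2:=n\,\mathbb E\xi^2\le v^2/\lambda.$$

Lemma 5 gives $u/n=O(1/k)$. A draw therefore costs $O(M\lambda)$ queries in expectation.

*Step 1: choose a batch size.* Make $n$ draws, let $D$ be their sum of squares, and set $b=8+\lceil2D\rceil$. We have $\mathbb ED=\sigma^2$ and $\operatorname{Var}D\le\sigma^2$. Hence

$$\mathbb Eb\le9+2\sigma^2,\qquad \mathbb P(b\ge\sigma^2)\ge1/2.\tag{3}$$

The second inequality is immediate if $\sigma^2\le8$. Otherwise Chebyshev's inequality gives $\mathbb P(D<\sigma^2/2)\le4/\sigma^2<1/2$.

*Step 2: form bounded batches.* Condition on $b$. A batch makes fresh draws, with partial sums $H_s$. It stops at the first time $\tau$ when either $|H_\tau|>(B+2)b$ or $\tau=bn$. It returns

$$\zeta=\frac{H_\tau}{(B+3)b}\in[-1,1].$$

Put $\kappa=\mathbb E\tau/(bn)\le1$. Wald's identities give $\mathbb EH_\tau=\kappa bL$ and $\mathbb E(H_\tau-\tau L/n)^2\le b\sigma^2$. Consequently,

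$$\mathbb E\zeta=\frac{\kappa L}{B+3},\qquad (\mathbb E\zeta^2)^{1/2}\le\frac{\sigma}{\sqrt b}+|L|.\tag{4}$$

If $b\ge\sigma^2$, Kolmogorov's maximal inequality gives

$$\mathbb P\Big(\max_{s\le bn}|H_s-sL/n|>2b\Big)\le\frac{b\sigma^2}{4b^2}\le\frac14.$$

Outside this event the batch runs to $bn$, because $|L|\le B$. So $\kappa\ge3/4$ whenever $b\ge\sigma^2$.

*Step 3: filter the batches.* Let $\ell\ge1$ be the least power of two with $b\ell\ge1/\lambda$. Then $b\ell\le b+2/\lambda$. Apply Lemma 6 to independent batches. If the filter passes, evaluate $\Delta_A(t)$ for every $A$ in the row and every task.

Let $q$ be the overall probability of this census, averaging over Step 1. Equations (3) and (4), together with $\sigma/\sqrt{b\ell}\le\sigma\sqrt\lambda\le v$, give

$$\frac{3|L|}{8(B+3)}\le q\le2|L|+v.\tag{5}$$

The census reveals all the data on which the law of the procedure depends. It therefore determines $q$ as well as $L$. Return $W=L/q$ after a census, and zero otherwise. If $q=0$, then $L=0$ by (5) and the moment claims hold. Otherwise $\mathbb EW=L$ and $\mathbb EW^2=L^2/q=O(|L|)$.

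*Cost.* Each batch uses at most $bn$ draws. By Lemma 6 and (4), the conditional expected number of draws in Step 3 is at most

$$n\big(b+4b\ell|L|+3\sigma\sqrt{b\ell}\big).$$

Moreover,

$$b\ell|L|\le Bb+\frac{2|L|}{\lambda},\qquad \sigma\sqrt{b\ell}\le\frac{\sigma^2+b}{2}+\frac{\sqrt2\,v}{\lambda},\qquad \sigma^2\le\frac{Bv}{\lambda}.$$

Using (3) and including Step 1, the expected number of draws is $O(n(1+(|L|+v)/\lambda))$. The decision to make a draw precedes that draw's randomness, so we may multiply by its expected cost $O(M\lambda)$. The row census adds $O(nMq)$, which is within the claimed bound by (5). □

### A.5 Assembling the adaptive estimator

*Proof of Proposition 2.* For degree one, sum independent samples $\xi_{\{i\}}$. By Lemmas 5 and 7, the variance is at most $B$ and the cost is $O(M(k\lambda+B))$.

For each degree $a\ge2$, use $a^{-1}\sum_iW_i$ with independent row estimators. Each coefficient belongs to exactly $a$ rows, so the mean is $\sum_{|A|=a}\theta_A$. Lemmas 5 and 8 give variance $O(1)$ and cost $O(k^{a-1}M(k\lambda+2B))$.

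Since $k\lambda\ge1$, summing over the degrees gives an unbiased estimator with variance $O(1)$ and cost $O(k^rM\lambda)$. □

*Upper bounds in Theorems 1 and 4.* An unbiased estimator of variance at most $V$, with $V\ge1$, yields error less than $\epsilon$ with probability $1-\delta$ from $O(VT)$ copies. To see this, average groups of $\lceil8V/\epsilon^2\rceil$ copies and take the median of $O(\log(1/\delta))$ group means. Proposition 2 therefore gives cost $O(k^r(\sqrt M+M/k)T)$.

Alternatively, choose a uniform nonempty $A$ of size at most $r$ and a uniform task. Multiplying $\Delta_A(t)$ by the number of such sets gives variance $O(k^{2r})$ at constant cost. This recovers the population rate $O(k^{2r}T)$. A census costs $O(k^rM)$. The cheapest of these three methods proves the upper bound in Theorem 1.

For Theorem 4, each local query costs at most $c_r$. Sampling or exhausting the full column costs $O(c_F\min\{M,T\})$. Choose the cheaper route. □

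### A.6 The nonadaptive estimator

The census and the population estimator are nonadaptive. It remains to treat $M\le k^{r+1}$. We use the multilevel telescoping method (Giles, 2008).

Fix a degree $a$. Let $s$ range over $1,2,4,\dots,s_*$, where $s_*$ is the least power of two that is at least $M$. Put $\eta_s=(2\log(2k^rM)/s)^{1/2}$.

For $s<s_*$, form the mean of $\Delta_A$ on $s$ uniform tasks. Let $Y_s(A)$ equal this mean if its absolute value exceeds $2\eta_s$, and zero otherwise. Set $Y_{s_*}(A)=\theta_A$, obtained by a census, and $Y_{1/2}(A)=0$.

By Hoeffding's inequality, the sample mean is within $\eta_s$ of $\theta_A$ except with probability $1/(k^rM)$. When it is that close, $|Y_s-\theta_A|\le3\min\{|\theta_A|,\eta_s\}$. Thus

$$\mathbb E(Y_s-\theta_A)^2\le9\min\{\theta_A^2,\eta_s^2\}+\frac4{k^rM}.$$

This also holds at $s=s_*$ and at $s=1/2$, since $\eta_{1/2}\ge1$. Now

$$\min\{\theta^2,\eta^2\}\le\eta^{2/(a+1)}|\theta|^{2a/(a+1)}.$$

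Lemma 5 and $M\le k^{r+1}$ therefore give

$$\sum_{|A|=a}\mathbb E(Y_s-Y_{s/2})^2=O(V_s),\qquad V_s=\Big(\frac{\log 2k}{s}\Big)^{1/(a+1)}.$$

At level $s$, choose $n_s=\lceil k^aV_s(s_*/s)^{1/4}\rceil$ independent uniform $a$-sets. Average $Y_s-Y_{s/2}$ over them, multiply by $\binom ka$, and sum over independent levels. The means telescope to $\sum_{|A|=a}\theta_A$. The variance is $O(\sum_s(s/s_*)^{1/4})=O(1)$. All queries can be listed in advance, and their number is

$$O\Big(\sum_ssn_s\Big)=O\big(M+k^aM^{a/(a+1)}(\log2k)^{1/(a+1)}\big).$$

We have $M\le kM^{r/(r+1)}$. For $a<r$, a spare factor $k$ absorbs the logarithm. The sum over degrees thus costs $O(k^rM^{r/(r+1)}(\log2k)^{1/(r+1)})$. Amplification as in Appendix A.5 proves the upper bound in Theorem 3. □

## B COMPLETE LOWER-BOUND ARGUMENTS

Write $K=\binom kr=\Theta(k^r)$, and note that $K\ge k$. We may assume that no entry is queried twice.

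### B.1 Truncation and preliminary reductions

Suppose an algorithm has worst-case expected cost $\Gamma$. Stop it, with answer "negative," if its next query would bring the cost above $20\Gamma$. On every admissible positive table, it now answers "positive" with probability at least $1-\delta-1/20\ge0.7$. On every admissible negative table, that probability is at most $\delta$.

Let $Q$ be the resulting bound on the number of size-$r$ queries. It is $20\Gamma$ with unit prices, and $20\Gamma/c_r$ in Theorem 4. Fix a sufficiently large constant $M_0=M_0(r)$.

**Small pools.** Suppose $2\le M<M_0$. Choose a uniform $r$-set $A$ and a sign $\omega$. Give column $S$ exactly

$$\lfloor M/2\rfloor\big(1+\omega\mathbf 1\{A\subseteq S\}\big)$$

successes, using one fixed column for all $S\not\supseteq A$. This satisfies (1), and $\omega\mu\ge1/3$.

Until a local query hits $A$, the responses are independent of $A$ and $\omega$. A hit has probability at most $Q/K$, so distinguishing the signs requires $Q=\Omega(K)$. With prices, either $20\Gamma\ge c_F$, or no full query is made and the same argument applies. This proves all three lower bounds for $M<M_0$.

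**Parity and very small gaps.** Appending a task on which every candidate fails preserves (1). An algorithm for an odd pool of size $M$ therefore solves the problem for size $M-1$ and gap $2\epsilon$. So we may take $M$ even and large, with $\epsilon\le1/1600$.

If $\epsilon<128/\sqrt M$, increase $\epsilon$ to that value. This only makes the problem easier, and it leaves the orders of all claimed bounds unchanged. Henceforth,

$$128/\sqrt M\le\epsilon\le1/1600.$$

### B.2 An admissible family of pools

Define

$$N=\min\Big\{K,\ \frac{\sqrt M+M/k}{800},\ \frac{\epsilon^2M}{64}\Big\},\qquad \rho=\frac NK,\qquad \beta=\frac{2\epsilon}N,\qquad z=\frac{\epsilon^2M}N.$$

Then $z\ge64$ and $N=\Theta(\min\{h,\epsilon^2M\})$. If $\rho<1$, the restrictions on $\epsilon$ imply

$$\beta\sqrt M\le1,\qquad\text{and hence}\qquad z\le\epsilon\sqrt M/2.\tag{6}$$

In all cases $\beta\le1/8$.

For a sign $\omega\in\{-1,1\}$, construct a random table as follows.

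1. All columns of size below $r$ equal one fixed column with $M/2$ ones.
2. Each $r$-set is active independently with probability $\rho$. An inactive column is uniform among columns with $M/2$ ones. An active column has independent $\mathrm{Ber}(1/2+\omega\beta)$ entries. Different size-$r$ columns are independent.
3. Let $X_A$ be the number of ones in column $A$ minus $M/2$. For $|S|>r$, choose column $S$ uniformly among columns with

$$M/2+\sum_{A\subseteq S,\ |A|=r}X_A\tag{7}$$

ones. If this number lies outside $[0,M]$, use the zero column.

Call the table *good* if all numbers (7) lie in $[0,M]$ and $|\sum_AX_A-2\omega\epsilon M|\le\epsilon M$. A good table satisfies (1) exactly, and $\epsilon\le\omega\mu\le3\epsilon$.

**Lemma 9.** *Under either sign, the table fails to be good with probability at most $3e^{-z/8}$.*

*Proof.* We have $\mathbb EX_A=\rho\omega\beta M$ and $\sum_A\mathbb EX_A=2\omega\epsilon M$. For an active column, Hoeffding's lemma gives

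$$\mathbb E[e^{uX_A}\mid\text{active}]\le\exp(u\omega\beta M+u^2M/8).\tag{8}$$

Suppose $\rho<1$ and $|u|\le M^{-1/2}$. By (6), the exponent has absolute value at most $(9/8)|u|\sqrt M\le9/8$. Using $e^y\le1+y+y^2$ in this range bounds (8) by $1+u\omega\beta M+2u^2M$. Therefore

$$\mathbb Ee^{u(X_A-\mathbb EX_A)}\le e^{2\rho u^2M}.$$

If $\rho=1$, this holds for every $u$ directly from (8). For any family $\mathcal A$ of $r$-sets, Chernoff's bound gives

$$\mathbb P\Big(\Big|\sum_{A\in\mathcal A}(X_A-\mathbb EX_A)\Big|>x\Big)\le2\exp\Big(-\min\Big\{\frac{x^2}{8NM},\ \frac{x}{2\sqrt M}\Big\}\Big).\tag{9}$$

The second term in the minimum can be omitted when $\rho=1$. Taking $x=\epsilon M$ and using (6) shows that the condition on the total sum fails with probability at most $2e^{-z/8}$. We check the range condition in two cases.

*Case 1: $\rho<1$ and $N\le\sqrt M/20$.* Applying (8) with $u=\pm M^{-1/2}$ gives

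$$\mathbb Ee^{|X_A|/\sqrt M}\le1-\rho+2\rho e^{9/8}\le e^{6\rho}.$$

Hence

$$\mathbb P\Big(\sum_A|X_A|>M/2\Big)\le e^{6N-\sqrt M/2}\le e^{-\sqrt M/5}\le e^{-z/8}.$$

Outside this event, every number (7) is in range.

*Case 2: $\rho=1$ or $N>\sqrt M/20$.* In this case $M/N\ge400k$. Indeed, if $N>\sqrt M/20$, the definition of $N$ gives $N\le N/40+M/(800k)$. Otherwise $N=K\ge k$, so $Nk\le N^2\le M/400$.

The mean of the sum in (7) has absolute value at most $2\epsilon M\le M/4$. Apply (9) with $x=M/4$ and take a union bound over $S$. The probability that some number is out of range is at most

$$2^{k+1}e^{-M/(160N)}\le e^{-M/(320N)}\le e^{-z/8}.\qquad\square$$

### B.3 Adaptive search cannot concentrate on active columns

**Lemma 10.** *Under either sign, an algorithm using only local queries, at most $Q$ of them of size $r$, makes $O(\rho Q)$ queries to active columns in expectation.*

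*Proof.* The claim is immediate for $\rho>1/2$. Otherwise (6) holds.

Fix an $r$-set $A$. Condition on the algorithm's randomness and on all other local columns. Both possible laws of column $A$ are exchangeable. We may therefore generate its responses in advance as a sequence, in the order in which they will be read. The number $n$ of queries to $A$ is a stopping time for this sequence. Write $\mathbb E_1$ for the active law and $\mathbb E_0$ for the inactive law. We show that

$$\mathbb E_1n=O(\mathbb E_0n).\tag{10}$$

Let $H_j$ be the number of ones minus the number of zeros in the first $j$ responses. Let $\tau$ be the first time that $j=M/2$ or $|H_j|\ge\sqrt M$. Put $n'=\min\{n,\tau\}$.

Consider a particular sequence of length $j<M/2$ with $|H_j|<\sqrt M$. Its inactive probability is

$$\binom{M-j}{(M-j-H_j)/2}\Big/\binom{M}{M/2}=\Omega(2^{-j}).$$

This follows from Stirling's formula, since $M-j>M/2$ and the displacement from the central binomial coefficient is less than $\sqrt M/2$. Its active probability is at most

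$$2^{-j}(1+2\beta)^{|H_j|}\le e^2\,2^{-j}.$$

The event $\{n'>j\}$ is a union of such sequences. Summing its probability over $j$ gives $\mathbb E_1n'=O(\mathbb E_0n')$.

If $n>\tau$, then either $n'=M/2$ or $H_{n'}^2\ge M$. Since $n\le M$, in all cases

$$n\le3n'+H_{n'}^2.$$

Under the active law, the increments of $H_j$ are independent, with mean $2\omega\beta$ and variance at most one. Wald's second identity, $n'\le M/2$ and (6) give

$$\mathbb E_1H_{n'}^2\le2\mathbb E_1n'+8\beta^2\mathbb E_1(n')^2\le6\mathbb E_1n'.$$

Thus $\mathbb E_1n\le9\mathbb E_1n'$, which proves (10).

Now remove the conditioning. Because $A$ is inactive with probability at least $1/2$, we have $\mathbb E_0n\le2\mathbb En$. Hence $\mathbb E[n\mathbf 1\{A\text{ active}\}]=O(\rho\,\mathbb En)$. Summing over $A$ proves the lemma. □

### B.4 The matching adaptive lower bound

Let $\mathcal P_\pm$ be the laws of the truncated transcript. Append the algorithm's random choices and all activity indicators to the transcript. Their law does not depend on the sign.

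Given this information, a query to an inactive or smaller column contributes zero conditional relative entropy. A query to an active column contributes

$$\mathrm{kl}(1/2+\beta,\,1/2-\beta)=2\beta\log\frac{1+2\beta}{1-2\beta}\le16\beta^2.$$

The chain rule, data processing and Lemma 10 give

$$\mathrm{KL}(\mathcal P_+,\mathcal P_-)=O(\beta^2\rho Q)=O\Big(\frac{\epsilon^2Q}{NK}\Big).\tag{11}$$

Set $\delta'=\max\{\delta,e^{-z/16}\}\le1/4$. By Lemma 9 and $z\ge64$, the table fails to be good with probability at most $\delta'/10$. Therefore

$$\mathcal P_+(\text{positive})\ge2/3,\qquad \mathcal P_-(\text{positive})\le1.1\,\delta'.$$

Data processing bounds the left side of (11) below by $\mathrm{kl}(2/3,1.1\delta')=\Omega(\log(1/\delta'))$. It follows that

$$Q=\Omega\big(NK\epsilon^{-2}\min\{\log(1/\delta),z\}\big)=\Omega\big(K\min\{NT,M\}\big).\tag{12}$$

Since $N=\Theta(\min\{h,\epsilon^2M\})$, this is $\Omega(k^r\min\{hT,M\})$. Theorem 1 follows. □

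### B.5 The nonadaptive lower bound

Let $j$ be the largest integer in $[r,k]$ such that

$$\binom jr\le\min\Big\{\frac M{400j},\ \frac{\epsilon^2M}{64}\Big\}.$$

The value $j=r$ qualifies when $M_0$ is large. Redefine $N=\binom jr$, and define $\rho,\beta,z$ from $N$ as before. Maximality and $\binom{j+1}r\le(r+1)\binom jr$ imply

$$N=\Omega\big(\min\{h_{\rm na},\ \epsilon^2M\}\big).$$

Choose a uniform $j$-set $J\subseteq[k]$, and declare exactly its $r$-subsets active. Keep the rest of the construction in Appendix B.2. Given $J$, there are $N$ independent active columns, so (9) holds without its second term. The sum in (7) depends only on $S\cap J$. The probability of a table that is not good is therefore at most

$$2e^{-z/8}+2^{j+1}e^{-M/(128N)}\le3e^{-z/8},$$

where we used $M/N\ge400j$.

A nonadaptive query list is independent of $J$. Each size-$r$ query hits an active column with probability exactly $N/K=\rho$. This replaces Lemma 10, so (11) and (12) hold unchanged. We obtain $Q=\Omega(k^r\min\{h_{\rm na}T,M\})$, completing Theorem 3. □

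### B.6 The lower bound with full execution available

It suffices to take $\delta=1/4$. Use the family of Appendix B.2. The truncated algorithm makes at most $Q_F=20\Gamma/c_F$ full queries. If $Q_F\ge\epsilon^{-2}/14000$, the claimed bound already holds. Assume otherwise. In particular, $Q_F\le M/8$.

Consider a reference experiment in which the full column is replaced by an independent uniform column with $M/2$ ones. Condition on any local columns that make the original table good. The original full column is then uniform, with a number of ones within $3\epsilon M$ of $M/2$.

After any feasible history of fewer than $M/8$ full queries, let $p$ and $p_0$ be the next success probabilities in the original and reference experiments. Then

$$|p-p_0|\le4\epsilon,\qquad p_0\in[3/8,\,4/7],\qquad \mathrm{kl}(p,p_0)\le\frac{(p-p_0)^2}{p_0(1-p_0)}\le70\epsilon^2.$$

The chain rule and Pinsker's inequality bound the conditional total variation distance between the transcripts by $(35\epsilon^2Q_F)^{1/2}\le1/20$.

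A table fails to be good with probability at most $1/40$. In the reference experiment, the algorithm therefore answers "positive" with probability at least $0.625$ under the positive sign. Under the negative sign, that probability is at most $0.325$. The two reference transcripts consequently have relative entropy $\Omega(1)$.

The reference full column is independent of the sign and of the local columns, so it can be treated as private randomness. Equation (11) applies and gives

$$Q=\Omega(NK\epsilon^{-2})=\Omega\big(k^r\min\{h\epsilon^{-2},M\}\big).$$

Since $Q=20\Gamma/c_r$, Theorem 4 follows. □
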